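\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\mJ{\mathcal{J}}\def\mA{\mathcal{A}}\def\mH{\mathcal{H}}
\def\Uad{\mathcal{U}_{ad}}
\def\ou{\bar u}\def\oy{\bar y}\def\op{\bar p}\def\oph{\bar\varphi}
\def\hC{\widehat{C}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Stability of Second-Order Conditions for Elliptic Bang-Bang Control Problems: A Characterization and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Qui and Wachsmuth asked whether the second-order
sufficient condition of Casas passes from a bang-bang solution of a
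semilinear elliptic control problem to the KKT points of linearly
perturbed problems. We answer this question in dimensions two and three,
for $C^{1,1}$ domains, Lipschitz coefficients, and adjoint states in
$W^{2,\op}$ with $\op$ larger than the dimension. In general the answer
is negative: under arbitrarily small polynomial perturbations, every KKT
point can violate the condition. The condition persists with uniform
constants under $L^2$ perturbations if and only if a Legendre condition
holds and coercivity survives when the sign constraint is dropped where
the gradient of the adjoint state is small. The exponent $2$ is critical.
For $L^p$ perturbations with $N/2<p<2$, where $N$ is the dimension, all
sign constraints have to be dropped.

\section{Introduction}

Our purpose is to determine when a second-order sufficient condition
survives perturbations of the optimal control problem
\begin{equation}\label{P}
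\begin{cases}
 {\rm Minimize}\quad J(u)=\displaystyle\int_\Omega L\big(x,y_u(x)\big)dx\\
 {\rm subject\ to}\quad u\in\Uad:=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},
\end{cases}
\end{equation}
where $\Omega\subset\R^N$, $N\in\{2,3\}$, and $y_u$ solves
\begin{equation}\label{State}
 Ay+f(x,y)=u\ \mbox{ in }\Omega,\qquad y=0\ \mbox{ on }\Gamma.
\end{equation}
Following Qui and Wachsmuth \cite{QW}, we associate with
$e=(e_J,e_y)\in E:=L^2(\Omega)\times L^2(\Omega)$ the problem
\begin{equation}\label{Pe}
\begin{cases}
 {\rm Minimize}\quad \mJ(u,e)=J(u+e_y)+(e_J,y_{u+e_y})_{L^2(\Omega)}\\
 {\rm subject\ to}\quad u\in\Uad.
\end{cases}
\end{equation}
Let $\ou$ be a KKT point of \eqref{P} with adjoint state $\oph$. The
condition of Casas \cite{Cas} requires $\delta,\tau>0$ such that
\begin{equation}\label{SSC}
 J''(\ou)v^2\ge\delta\|z_v\|^2_{L^2(\Omega)},\ \forall v\in C^\tau_{\ou}.
\end{equation}
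Here $z_v$ is the linearized state, and $C^\tau_{\ou}$ consists of the
directions that are tangent to $\Uad$ at $\ou$ and vanish where
$|\oph|>\tau$.

In \cite{QW}, H\"older stability of the controls in $L^1(\Omega)$ is
derived from \eqref{SSC} and a measure condition on $\oph$. It is also
shown there that the perturbed second derivative stays coercive on the
\emph{unperturbed} cone. Whether it is coercive on the cone of the
perturbed KKT point, which would make that point a local solution, is
posed as an open problem in \cite[Section~4.3]{QW}. Under the regularity
assumptions of Section~\ref{SecPre}, we obtain the following answer.

First, the result of \cite{QW} cannot be improved in this way.
Theorem~\ref{ThmEx1} gives a linear-quadratic problem whose unique
solution is bang-bang and satisfies \eqref{SSC} and the measure condition
with exponent one. Along a ray of small polynomial perturbations, no KKT
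point satisfies the second-order condition, whatever the constants. Other
arbitrarily small perturbations produce KKT points that are not local
solutions, or two global solutions.

Second, we find the exact condition under which the improvement holds
with uniform constants; see Theorem~\ref{ThmMain}. It consists of a
Legendre condition near $\{\oph=0\}$ and of \eqref{SSC} on a larger cone,
in which the sign constraint is kept only where $|\nabla\oph|>\tau$.
Condition \eqref{SSC} alone is enough if $L_{yy}$ is continuous, $\oph$
changes sign at each interior zero, and its critical zeros have capacity
zero; see Theorem~\ref{ThmGeo}. Whenever the condition is stable, the KKT
points are locally unique and their states are Lipschitz continuous in
$e$; see Theorem~\ref{ThmLip}.

Third, the $L^2$ norm of $e$ cannot be weakened. If $e$ is small only in
$L^p$ with $N/2<p<2$, stability is equivalent to coercivity without any
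sign constraint; see Theorem~\ref{ThmLp}. This is a strictly stronger
requirement, even if $\nabla\oph\ne0$ on $\{\oph=0\}$; see
Theorem~\ref{ThmEx2}.

The closest earlier result known to us is due to Fuica and Jork \cite{FJ}.
For tracking functionals, they give quantitative conditions that imply
\eqref{SSC}, and they prove that these conditions persist under
perturbations. Their estimates use that $v$ vanishes where $|\oph|>\tau$,
but not the sign of $v$. Our results concern precisely the role of the
signs. The stability estimates of \cite{CDJ,DJV} compare a perturbed
solution with $\ou$ under growth assumptions imposed at $\ou$. Casas and
Mateos \cite{CM} weakened \eqref{SSC} by shrinking the cone, and our first
example applies to their condition too.

In nonlinear programming, the corresponding role is played by the strong
second-order condition of Robinson \cite{Rob}, which drops the sign
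constraints for all active inequalities with zero multiplier. Related
characterizations of full stability in elliptic control are given in
\cite{QW2}. In our setting, some of the sign constraints may be kept. The
reason is that $\|z_v\|_{L^2(\Omega)}$ is dual to the $H^2$ norm, and
$L^2$ perturbations move the adjoint state continuously in $H^2$. To
exploit this duality we use Hedberg's spectral synthesis in Sobolev
spaces \cite{Hed,AH}.

\section{Preliminaries}\label{SecPre}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$
for the inner product of $L^2(\Omega)$, and we put
$\|e\|_p=\|e_J\|_p+\|e_y\|_p$. Throughout, $N\in\{2,3\}$, $N<\op<\infty$,
and $\alpha,\beta\in L^\infty(\Omega)$ satisfy $\alpha<\beta$ a.e. The
Carath\'eodory functions $f$ and $L$ are twice continuously differentiable
in $y$. The following assumptions are in force in the whole paper.

\textbf{(A1)} We have $f(\cdot,0)\in L^{\op}(\Omega)$ and $f_y\ge0$. For
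each $M>0$, the functions $f_y,f_{yy}$ are bounded on
$\Omega\times[-M,M]$, and the family $\{f_{yy}(x,\cdot)\}_{x\in\Omega}$ is
equicontinuous on $[-M,M]$.

\textbf{(A2)} We have $L(\cdot,0)\in L^1(\Omega)$ and
$L_y(\cdot,0)\in L^{\op}(\Omega)$, and $L_{yy}$ has the boundedness and
equicontinuity properties required of $f_{yy}$.

\textbf{(A3)} The bounded domain $\Omega$ has a $C^{1,1}$ boundary
$\Gamma$, and $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly
elliptic with Lipschitz coefficients.

These are the assumptions of \cite{QW}, strengthened by regularity
requirements like those of \cite{FJ}. Let
$V^p=W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$ and $V=V^2$. For
$0\le c\in L^\infty(\Omega)$ and $1<p<\infty$, the operators $A+c$ and
$A^*+c$ are isomorphisms from $V^p$ onto $L^p(\Omega)$; see
\cite[Theorem~9.15]{GT}. For $p>N/2$, the map $G:u\mapsto y_u$ is of class
$C^2$ from $L^p(\Omega)$ to $H^1_0(\Omega)\cap C(\bar\Omega)$; see
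\cite[Chapter~4]{Tro}.

For $(u,e)\in\Uad\times E$, put $y=y_{u+e_y}$ and
$z^e_{u,v}=G'(u+e_y)v=(A+f_y(\cdot,y))^{-1}v$. Define
$\varphi_{u,e}\in V$ and $F_{u,e}\in L^\infty(\Omega)$ by
$$\big(A^*+f_y(\cdot,y)\big)\varphi_{u,e}=L_y(\cdot,y)+e_J,\qquad
 F_{u,e}=L_{yy}(\cdot,y)-\varphi_{u,e}f_{yy}(\cdot,y).$$
Then
$$\mJ'_u(u,e)v=(\varphi_{u,e},v),\qquad
 \mJ''_u(u,e)(v_1,v_2)=\int_\Omega F_{u,e}\,z^e_{u,v_1}z^e_{u,v_2}\,dx.$$
We call $(u,e)$ a \emph{KKT pair}, and $u$ a \emph{KKT point} of
\eqref{Pe}, if $(\varphi_{u,e},u'-u)\ge0$ for all $u'\in\Uad$.
Equivalently, $u=\alpha$ a.e.\ where $\varphi_{u,e}>0$, and $u=\beta$
a.e.\ where $\varphi_{u,e}<0$. Let
$$\begin{aligned}
 T(u)&=\{v\in L^2(\Omega):v\ge0\mbox{ where }u=\alpha,\ v\le0\mbox{ where }u=\beta\},\\
 C^\tau_{u,e}&=\{v\in T(u):v=0\mbox{ where }|\varphi_{u,e}|>\tau\}.
\end{aligned}$$
At a KKT pair, $\varphi_{u,e}v\ge0$ a.e.\ for all $v\in T(u)$. By
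\cite[Theorem~2.4]{Cas}, a KKT point $u$ is a strict local solution of
\eqref{Pe} in the sense of $L^2(\Omega)$ if, for some $\delta,\tau>0$,
\begin{equation}\label{SSCe}
 \mJ''_u(u,e)v^2\ge\delta\|z^e_{u,v}\|_2^2,\ \forall v\in C^\tau_{u,e}.
\end{equation}

We fix a KKT pair $(\ou,0)$, with state $\oy$ and adjoint state
$\oph\in V^{\op}\subset C^1(\bar\Omega)$. The control $\ou$ need not be
bang-bang.

\begin{Definition}\label{Def}
Let $p>N/2$. The second-order condition is \emph{$L^p$-stable} at $\ou$ if
there are $\delta,\tau,\rho>0$ such that \eqref{SSCe} holds at every KKT
pair with $\|u-\ou\|_2+\|e\|_p\le\rho$.
\end{Definition}

We put $\mA=A+f_y(\cdot,\oy)$, $S=\mA^{-1}$, $z_v=Sv$, $F=F_{\ou,0}$, and
$Q(z)=\int_\Omega Fz^2dx$. Thus $J''(\ou)v^2=Q(z_v)$. We also use the
compact sets
$$Z=\{x\in\bar\Omega:\oph(x)=0\}\supset\Gamma,\qquad
 \Sigma=\{x\in Z:\nabla\oph(x)=0\},$$
and the cones $C^\tau_{\ou}=C^\tau_{\ou,0}$,
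$$\begin{aligned}
 D^\tau&=\{v\in L^2(\Omega):v=0\mbox{ where }|\oph|>\tau\},\\
 \hC^\tau&=\{v\in D^\tau:\oph v\ge0\mbox{ where }|\nabla\oph|>\tau\}.
\end{aligned}$$
They increase with $\tau$ and satisfy
$C^\tau_{\ou}\subset\hC^\tau\subset D^\tau$. The first part of the next
lemma is a variant of the estimates in \cite[Section~4]{QW}.

\begin{Lemma}\label{LemFreeze}
Let $p>N/2$ and $(u,e)\in\Uad\times E$. As $\|u-\ou\|_2+\|e\|_p\to0$, we
have $\varphi_{u,e}\to\oph$ in $V^{\min\{p,2\}}\subset C(\bar\Omega)$,
$F_{u,e}\to F$ in $L^\infty(\Omega)$, and
$\|z^e_{u,v}-z_v\|_2\le o(1)\|z_v\|_2$ uniformly in $v$. Moreover,
$L^p$-stability holds if and only if there are $\delta,\tau,\rho>0$ such
that
\begin{equation}\label{Frozen}
 Q(z_v)\ge\delta\|z_v\|_2^2,\ \forall v\in T(u)\cap D^\tau,
\end{equation}
at every KKT pair with $\|u-\ou\|_2+\|e\|_p\le\rho$.
\end{Lemma}
\begin{proof}
Let $r=\min\{p,2\}>N/2$. The states $y=y_{u+e_y}$ tend to $\oy$ uniformly.
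Hence $c:=f_y(\cdot,y)-f_y(\cdot,\oy)\to0$ in $L^\infty(\Omega)$ and
$L_y(\cdot,y)+e_J\to L_y(\cdot,\oy)$ in $L^r(\Omega)$. Since
$\mA^*+c\to\mA^*$ in the operator norm from $V^r$ to $L^r(\Omega)$, the
adjoint states converge, and so does $F_{u,e}$. The third claim follows
from $z^e_{u,v}-z_v=-(\mA+c)^{-1}(cz_v)$. Consequently,
$|\mJ''_u(u,e)v^2-Q(z_v)|\le o(1)\|z_v\|_2^2$. For small $\rho$ we also
have $C^{\tau/2}_{u,e}\subset T(u)\cap D^\tau\subset C^{2\tau}_{u,e}$,
which gives the equivalence.
\end{proof}

In \cite[Theorem~4.7]{QW}, the condition at a KKT pair $(u,e)$ is written
with $J''(u)$, $z^0_{u,v}$, and $C^\tau_{u,0}$. The same proof shows that
this choice leads to the same notion of stability.

Next we describe the duality that underlies the proofs. The pairing
$\langle z,w\rangle:=(z,\mA^*w)$ identifies $L^2(\Omega)$ with the dual of
$V$, and $\langle z_v,w\rangle=(v,w)$. By the bipolar theorem, the closure
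in $L^2(\Omega)$ of the image of a convex cone $C\subset L^2(\Omega)$ is
\begin{equation}\label{Bipolar}
 \overline{SC}=\{z:\langle z,w\rangle\ge0,\ \forall w\in C^+\},\quad
 C^+:=\{w\in V:(v,w)\ge0,\ \forall v\in C\}.
\end{equation}
For a compact set $K\subset\bar\Omega$, let
$$V_K=\{w\in V:w=0\mbox{ near }K\},\qquad
 X_K=\{z\in L^2(\Omega):\langle z,w\rangle=0,\ \forall w\in V_K\}.$$
For an open set $U\subset\R^N$, let $L^2_U$ be the space of functions in
$L^2(\Omega)$ that vanish outside $U$. Then \eqref{Bipolar} yields
\begin{equation}\label{XK}
 X_K\subset\overline{SL^2_U}\quad\mbox{whenever }K\subset U.
\end{equation}

We extend functions in $W^{2,p}(\Omega)$ to $W^{2,p}(\R^N)$ by the usual
operator built from local reflections. It does not depend on $p$. If a
function vanishes near a point of $\bar\Omega$, so does its extension.

Let $\capa_p$ be the $W^{1,p}(\R^N)$-capacity and $\mH^s$ the Hausdorff
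measure. We recall some facts from \cite[Chapters~2, 5, 6]{AH}. The
capacity is subadditive, and it is inner regular on Borel sets. Functions
in $W^{1,p}(\R^N)$ are identified with quasi-continuous Borel
representatives, and a convergent sequence in this space has a subsequence
converging quasi-everywhere (q.e.). For compact $K$ and $1<p\le N$,
\begin{equation}\label{Cap}
 \mH^{N-p}(K)<\infty\ \Longrightarrow\ \capa_p(K)=0\ \Longrightarrow\
 \mH^s(K)=0,\ \forall s>N-p.
\end{equation}
We need the synthesis theorem of Hedberg and Wolff in the following form.

\begin{Theorem}\label{ThmHed}{\rm(See \cite[Theorem~9.1.3]{AH})}
Let $N/2<p<\infty$, let $K\subset\R^N$ be compact, and let
$w\in W^{2,p}(\R^N)$. Suppose that $w=0$ on $K$ and $\nabla w=0$
$\capa_p$-q.e.\ on $K$. Then there are
$\eta_n\in C_c^\infty(\R^N\setminus K)$ with $0\le\eta_n\le1$ and
$\eta_nw\to w$ in $W^{2,p}(\R^N)$.
\end{Theorem}

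Finally, $B_r(x)$ is an open ball, $B_r=B_r(0)$, and
$\omega_k=k^N\omega(k\,\cdot)$ are standard nonnegative mollifiers
supported in $\bar B_{1/k}$.

\section{Stability of second-order conditions}

\subsection{Perturbations in $L^2(\Omega)$}

The characterization involves the Legendre condition
\begin{equation}\label{Leg}
 \exists\,\delta,\tau>0:\quad F\ge\delta\ \mbox{ a.e.\ on }\{|\oph|\le\tau\}
\end{equation}
and the strengthened second-order condition
\begin{equation}\label{SSSC}
 \exists\,\delta,\tau>0:\quad J''(\ou)v^2\ge\delta\|z_v\|_2^2,\ \forall v\in\hC^\tau.
\end{equation}
Since $|F-L_{yy}(\cdot,\oy)|\le C|\oph|$, one may replace $F$ by
$L_{yy}(\cdot,\oy)$ in \eqref{Leg}. In particular, \eqref{Leg} always
holds for $L=\frac12(y-y_d(x))^2$.

\begin{Theorem}\label{ThmMain}
Assume {\rm\textbf{(A1)}--\textbf{(A3)}} and let $\ou$ be a KKT point of
\eqref{P}.
\begin{itemize}
\item[\rm(i)] The second-order condition is $L^2$-stable at $\ou$ if and
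only if \eqref{Leg} and \eqref{SSSC} hold. The same is true of
$L^p$-stability for $2\le p\le N$.
\item[\rm(ii)] If \eqref{Leg} holds and $N<p\le\op$, then $L^p$-stability
is equivalent to \eqref{SSSC}.
\end{itemize}
\end{Theorem}

The proof rests on three lemmas. The first shows where a small
perturbation can release the sign constraint.

\begin{Lemma}\label{LemFlat}
Let $N/2<p\le\op$, and let $K\subset Z$ be compact with
$\capa_p(K\setminus\Sigma)=0$. There are open sets $U_n\supset K$ and KKT
pairs $(u_n,e_n)$ such that $\|e_n\|_p\to0$, $\varphi_{u_n,e_n}=0$ on
$U_n\cap\Omega$, and
\begin{equation}\label{un}
 u_n=\ou+\frac1n\Big(\frac{\alpha+\beta}2-\ou\Big)\one_{U_n}.
\end{equation}
If the second-order condition is $L^p$-stable, and $\delta,\tau$ are the
constants in \eqref{Frozen}, then there is an open set $U\supset K$ with
\begin{equation}\label{Released}
 Q(z_v)\ge\delta\|z_v\|_2^2,\ \forall v\in C^\tau_{\ou}+L^2_U.
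\end{equation}
\end{Lemma}
\begin{proof}
Theorem~\ref{ThmHed} applies to $\oph$ and $K$ and provides cut-off
functions $\eta_n$. Put $U_n=\R^N\setminus\supp\eta_n$, define $u_n$ by
\eqref{un}, and let
$$e_{n,J}=\mA^*\big((\eta_n-1)\oph\big)\in L^{\op}(\Omega),\qquad e_{n,y}=\ou-u_n.$$
Then $\|e_n\|_p\to0$. The state of $(u_n,e_n)$ is $\oy$, so its adjoint
state is $\eta_n\oph$. Wherever this function is nonzero, it has the sign
of $\oph$ and $u_n=\ou$. Thus $(u_n,e_n)$ is a KKT pair. Since
$\alpha<u_n<\beta$ a.e.\ on $U_n\cap\Omega$, the set
$U=U_n\cap\{|\oph|<\tau\}$ satisfies
$C^\tau_{\ou}+L^2_U\subset T(u_n)\cap D^\tau$. For large $n$,
\eqref{Frozen} gives \eqref{Released}.
\end{proof}

The second lemma is the usual argument for Legendre forms
(cf.\ \cite{BS}), combined with an interior estimate. Interior estimates
for $z_v$ are also the starting point of \cite{FJ}.

\begin{Lemma}\label{LemComp}
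Assume \eqref{Leg}. Let $v_n\in D^{1/n}$ and $z_n=z_{v_n}$ satisfy
$\|z_n\|_2=1$, $z_n\rightharpoonup z$ in $L^2(\Omega)$, and
$\limsup Q(z_n)\le0$. Then $z\in X_Z$, $z\ne0$, and $Q(z)\le0$.
\end{Lemma}
\begin{proof}
If $w\in V_Z$, then $\langle z_n,w\rangle=(v_n,w)=0$ for large $n$. Hence
$z\in X_Z$. Let $\delta,\tau$ be as in \eqref{Leg}. For large $n$ we have
$\mA z_n=0$ in $\{x\in\Omega:|\oph|>\tau/2\}$. By Caccioppoli's inequality
and Rellich's theorem, $z_n\to z$ strongly in $L^2$ on the compact subset
$\{x\in\Omega:|\oph|\ge\tau\}$. Therefore
$$Q(z_n)=Q(z)+Q(z_n-z)+o(1)\ge Q(z)+\delta\|z_n-z\|_2^2+o(1).$$
In the limit, $Q(z)+\delta(1-\|z\|_2^2)\le0$. As $\|z\|_2\le1$, the
remaining claims follow.
\end{proof}

The third lemma will show that the sign constraint cannot be released
away from $\Sigma$. Put
$$W=\{w\in V_\Sigma:\oph w\ge0\mbox{ near }Z\},$$
and recall that $H^2(\Omega)$ is an algebra because $N\le3$.

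\begin{Lemma}\label{LemDiv}
For every $w\in W$ there are $w_0\in V_Z$ and nonnegative
$\chi_k\in H^2(\Omega)$ such that $w_0+\chi_k\oph\to w$ in $V$.
\end{Lemma}
\begin{proof}
Let $x_0\in Z\cap\supp w$, the support being taken in $\bar\Omega$. Then
$\nabla\oph(x_0)\ne0$, say $\partial_N\oph(x_0)\ne0$. The map
$\Phi(x)=(x',t):=(x_1,\dots,x_{N-1},\oph(x))$ is a bi-Lipschitz $C^1$
diffeomorphism from a neighborhood $O$ of $x_0$ onto a cube $R$ centered at
$(x_0',0)$. Both $\Phi$ and $\Phi^{-1}$ are of class $W^{2,\op}$. Since
$\op>N$, we have $H^1\subset L^{2\op/(\op-2)}$. By the chain rule,
composition with $\Phi$ or $\Phi^{-1}$ is therefore bounded in $H^2$.

We take $O$ so small that $\oph w\ge0$ in $O\cap\Omega$, and that
$O\subset\Omega$ if $x_0\in\Omega$. If $x_0\in\Gamma$, then $\Gamma$ is
locally contained in the $C^1$ hypersurface $\{\oph=0\}$, so the two
coincide near $x_0$. In this case we may assume that $\Phi(O\cap\Omega)$
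is one of the halves $R\cap\{\pm t>0\}$. A nonnegative smooth partition of
unity splits $w$ into an element of $V_Z$ and finitely many functions
supported in such charts. It thus suffices to treat $w$ with compact
support in $O$.

Let $\tilde w=w\circ\Phi^{-1}$. If $x_0\in\Gamma$, extend $\tilde w$ to
$R$ as an odd function of $t$. This preserves $H^2$ regularity, because
$w=0$ on $\Gamma$. In both cases $\tilde w\in H^2(\R^N)$ has compact
support in $R$ and satisfies $t\tilde w\ge0$. Being continuous, it vanishes
on $\{t=0\}$. Hence
$$\chi(x',t):=\frac{\tilde w(x',t)}t=\int_0^1\partial_t\tilde w(x',st)\,ds\ge0.$$
The integrand has $H^1$ norm at most $s^{-1/2}\|\tilde w\|_{H^2}$, so
$\chi\in H^1(\R^N)$. As in Friedrichs' commutator lemma, we write
$$t\,(\omega_k*\chi)=\omega_k*\tilde w+(t\omega_k)*\chi.$$
The last term tends to zero in $H^1$, since $\|t\omega_k\|_{L^1}\to0$. Its
second derivatives are $\partial_i(t\omega_k)*\partial_j\chi$. They tend to
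zero in $L^2$, because the kernels $\partial_i(t\omega_k)$ are bounded in
$L^1$, have mean zero, and are supported in $\bar B_{1/k}$. Thus
$t(\omega_k*\chi)\to\tilde w$ in $H^2(\R^N)$. For large $k$, the functions
$\chi_k=(\omega_k*\chi)\circ\Phi$ have compact support in $O$, and
$\chi_k\oph\to w$ in $V$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{ThmMain}]
\emph{Necessity of \eqref{Leg}.} Assume $L^p$-stability for some
$p\in(N/2,N]$, and let $x\in Z$. By \eqref{Cap}, Lemma~\ref{LemFlat}
applies to $K=\{x\}$. Taking $v=\mA z$ with $z\in C_c^\infty(U\cap\Omega)$
in \eqref{Released}, we get $F\ge\delta$ a.e.\ in $U\cap\Omega$. Finitely
many such sets $U$ cover $Z$, and they then cover
$\{x\in\bar\Omega:|\oph|\le\tau'\}$ for some $\tau'>0$. This proves
\eqref{Leg}.

\emph{Necessity of \eqref{SSSC}.} Assume $L^p$-stability for some
$p\le\op$, and apply Lemma~\ref{LemFlat} to $K=\Sigma$. By compactness,
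there is $\tau'\in(0,\tau]$ with
$$\{x\in\bar\Omega:|\oph|\le\tau',\ |\nabla\oph|\le\tau'\}\subset U.$$
Let $v\in\hC^{\tau'}$. At almost every point of $\Omega\setminus U$ where
$v\ne0$, we have $|\nabla\oph|>\tau'$. Since $\nabla\oph=0$ a.e.\ on $Z$,
we even have $\oph v>0$ at almost every such point. Hence
$v\one_{\Omega\setminus U}\in C^\tau_{\ou}$. Thus
$\hC^{\tau'}\subset C^\tau_{\ou}+L^2_U$, and \eqref{Released} gives
\eqref{SSSC}.

\emph{Sufficiency.} It is enough to consider $p=2$. Assume \eqref{Leg},
and suppose that $L^2$-stability fails. By Lemma~\ref{LemFreeze}, there are
KKT pairs $(u_n,e_n)\to(\ou,0)$ in $L^2(\Omega)\times E$ and directions
$v_n\in T(u_n)\cap D^{1/n}$ such that $z_n=z_{v_n}$ satisfies
$\|z_n\|_2=1$ and $Q(z_n)<1/n$. Along a subsequence,
$z_n\rightharpoonup z$, and Lemma~\ref{LemComp} applies.

The adjoint states $\varphi_n=\varphi_{u_n,e_n}$ converge to $\oph$
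strongly in $V$. For every nonnegative $\chi\in H^2(\Omega)$, it follows
that
$$\langle z,\chi\oph\rangle=\lim_{n\to\infty}\langle z_n,\chi\varphi_n\rangle
 =\lim_{n\to\infty}\int_\Omega\chi\varphi_nv_n\,dx\ge0.$$
Together with Lemmas~\ref{LemComp} and \ref{LemDiv}, this gives
\begin{equation}\label{Limit}
 z\ne0,\qquad Q(z)\le0,\qquad\langle z,w\rangle\ge0,\ \forall w\in W.
\end{equation}
Now let $\delta,\tau$ be as in \eqref{SSSC}. Every $w\in(\hC^\tau)^+$
vanishes on $\{|\oph|<\tau,\,|\nabla\oph|<\tau\}$ and satisfies
$\oph w\ge0$ on $\{|\oph|<\tau\}$. Hence $(\hC^\tau)^+\subset W$, and
\eqref{Bipolar} shows that $z\in\overline{S\hC^\tau}$. Then
$Q(z)\ge\delta\|z\|_2^2>0$, which contradicts \eqref{Limit}.
\end{proof}

For a large class of adjoint states, the question of \cite{QW} has an
affirmative answer as it stands.

\begin{Theorem}\label{ThmGeo}
Assume {\rm\textbf{(A1)}--\textbf{(A3)}} and let the KKT point $\ou$
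satisfy \eqref{SSC}. Suppose that
\begin{itemize}
\item[\rm(a)] $\oph$ takes both signs in every neighborhood of each point
of $Z\cap\Omega$;
\item[\rm(b)] $\capa_2(\Sigma)=0$;
\item[\rm(c)] $L_{yy}(\cdot,\oy)\in C(\bar\Omega)$, or \eqref{Leg} holds.
\end{itemize}
Then the second-order condition is $L^2$-stable at $\ou$.
\end{Theorem}

Both (a) and (b) hold if $\Sigma=\emptyset$. By \eqref{Cap}, condition (b)
also allows finitely many critical zeros if $N=2$, and a set of critical
zeros of finite length if $N=3$.

\begin{proof}
We first derive \eqref{Leg} when $L_{yy}(\cdot,\oy)$ is continuous. Let
$x_0\in Z$. Choose $v_n\in C^\tau_{\ou}$ that vanish outside
$B_{1/n}(x_0)$ and satisfy $\|z_{v_n}\|_2=1$. If $x_0\in\Omega$, we can
require $\int_\Omega v_n\,dx=0$ by (a). If $w\in V$ is constant near
$x_0$, then $\langle z_{v_n},w\rangle=0$ for large $n$; note that the
constant is zero if $x_0\in\Gamma$. Such functions are dense in $V$. To see
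this, subtract from a given element of $V$ a multiple of a cut-off function
so that it vanishes at $x_0$, and apply Theorem~\ref{ThmHed} with
$K=\{x_0\}$. Hence $z_{v_n}\rightharpoonup0$.

For smooth $\zeta$ vanishing near $x_0$, Caccioppoli's inequality bounds
$\zeta z_{v_n}$ in $H^1_0(\Omega)$, so $\zeta z_{v_n}\to0$ in
$L^2(\Omega)$. The densities $z_{v_n}^2$ therefore concentrate at $x_0$,
and $\delta\le Q(z_{v_n})\to L_{yy}(x_0,\oy(x_0))$. As $Z$ is compact,
\eqref{Leg} follows.

If stability failed, the preceding proof would produce $z$ with
\eqref{Limit}. Let $w\in(C^\tau_{\ou})^+$. Then $\oph w\ge0$ on
$\{|\oph|<\tau\}$. By (a), continuity, and the boundary condition, $w=0$ on
$Z$. By (b), Theorem~\ref{ThmHed} applies to $w$ with $K=\Sigma$ and $p=2$.
The functions $\eta_nw$ belong to $W$, so $\langle z,w\rangle\ge0$. Thus
$z\in\overline{SC^\tau_{\ou}}$, and \eqref{SSC} contradicts \eqref{Limit}.
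\end{proof}

\subsection{Perturbations in $L^p(\Omega)$ with $p<2$}

The sufficiency proof used the convergence of the adjoint states in
$H^2(\Omega)$. For perturbations in a weaker Lebesgue norm, no sign
constraint survives.

\begin{Theorem}\label{ThmLp}
Assume {\rm\textbf{(A1)}--\textbf{(A3)}}, let $\ou$ be a KKT point of
\eqref{P}, and let $N/2<p<2$. The second-order condition is $L^p$-stable
at $\ou$ if and only if
\begin{equation}\label{Subspace}
 \exists\,\delta,\tau>0:\quad J''(\ou)v^2\ge\delta\|z_v\|_2^2,\ \forall v\in D^\tau.
\end{equation}
\end{Theorem}

We need one more lemma. Let $\mathcal K_p$ be the family of compact sets
$K\subset Z$ with $\capa_p(K)=0$.

\begin{Lemma}\label{LemDense}
For $1<p<2$, the set $X=\bigcup_{K\in\mathcal K_p}X_K$ is dense in $X_Z$.
\end{Lemma}
\begin{proof}
The family $\mathcal K_p$ is closed under finite unions, so $X$ is a
subspace of $X_Z$. Let $w\in V$ annihilate $X$. We have to show that it
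annihilates $X_Z$. For each $K\in\mathcal K_p$, the function $w$ lies in
the closure of $V_K$. Hence $w=0$ on $K$, and
\begin{equation}\label{qe}
 \nabla w=0\quad\capa_2\mbox{-q.e.\ on }K.
\end{equation}
Since $\mathcal K_p$ contains the singletons of $Z$, we get $w=0$ on $Z$.

Suppose that $\{x\in Z:\nabla w(x)\ne0\}$ has positive $2$-capacity. It
then contains a compact set $K_0$ with $\capa_2(K_0)>0$. If
$\mH^{N-p}(K_0)<\infty$, put $K=K_0$. Otherwise, a theorem of Besicovitch
(see \cite[Chapter~8]{Mat}) provides a compact set $K\subset K_0$ with
$0<\mH^{N-p}(K)<\infty$. As $N-p>N-2$, in both cases \eqref{Cap} gives
$\capa_p(K)=0<\capa_2(K)$. This contradicts \eqref{qe}. Therefore
$\nabla w=0$ $\capa_2$-q.e.\ on $Z$. By Theorem~\ref{ThmHed}, $w$ lies in
the closure of $V_Z$, and so it annihilates $X_Z$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{ThmLp}]
Condition \eqref{Subspace} implies \eqref{Frozen}, hence stability.
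Conversely, assume $L^p$-stability. The first step in the proof of
Theorem~\ref{ThmMain} gives \eqref{Leg}. By \eqref{Released} and
\eqref{XK}, we have $Q(z)\ge\delta\|z\|_2^2$ on $X_K$ for each
$K\in\mathcal K_p$, with $\delta$ independent of $K$. By
Lemma~\ref{LemDense}, this inequality holds on $X_Z$. If \eqref{Subspace}
failed, Lemma~\ref{LemComp} would give $z\in X_Z\setminus\{0\}$ with
$Q(z)\le0$, a contradiction.
\end{proof}

\subsection{Uniqueness of KKT points of perturbed problems}

Stability of the second-order condition lets us compare two perturbed KKT
points with each other, and not only with $\ou$.

\begin{Theorem}\label{ThmLip}
Assume {\rm\textbf{(A1)}--\textbf{(A3)}} and let the KKT point $\ou$
satisfy \eqref{Leg} and \eqref{SSSC}. There are $\rho,\ell>0$ such that
any two KKT pairs $(u_i,e_i)$ with $\|u_i-\ou\|_2+\|e_i\|_2\le\rho$,
$i=0,1$, have states $y_0,y_1$ with
$$\|y_1-y_0\|_2\le\ell\|e_1-e_0\|_2.$$
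In particular, for each $e$ this neighborhood contains at most one KKT
pair $(u,e)$. Such a $u$ is a strict local solution of \eqref{Pe}.
\end{Theorem}
\begin{proof}
By Theorem~\ref{ThmMain}, both \eqref{SSCe} and \eqref{Frozen} hold for
small $\rho$. The former gives the last assertion. Put $h=u_1-u_0$,
$(d_J,d_y)=e_1-e_0$, and $(u_s,e_s)=(1-s)(u_0,e_0)+s(u_1,e_1)$. For small
$\rho$, both adjoint states have the sign of $\oph$ on $\{|\oph|>\tau\}$.
Hence $h\in T(u_0)\cap D^\tau$. We add the two variational inequalities and
apply the mean value theorem. For some $s\in(0,1)$,
$$\begin{aligned}
 0&\ge\mJ'_u(u_1,e_1)h-\mJ'_u(u_0,e_0)h
 =\mJ''_u(u_s,e_s)(h+d_y,h)+(d_J,z^{e_s}_{u_s,h})\\
 &\ge\frac\delta2\|z_h\|_2^2-C\|e_1-e_0\|_2\|z_h\|_2.
\end{aligned}$$
The last step uses Lemma~\ref{LemFreeze} and \eqref{Frozen}, with $\rho$
decreased if necessary. Thus $\|z_h\|_2\le2C\delta^{-1}\|e_1-e_0\|_2$. The
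estimate now follows from $y_1-y_0=\int_0^1z^{e_s}_{u_s,h+d_y}\,ds$. If
$e_0=e_1$, then $z_h=0$ and so $h=0$.
\end{proof}

\section{Counterexamples for bang-bang control problems}

In this section, we show that \eqref{SSC}, \eqref{SSSC}, and
\eqref{Subspace} are three different conditions. The two main examples
satisfy the measure condition of \cite{CWW,QW} with exponent one:

\textbf{(A4)} There is $c>0$ such that
$|\{x\in\Omega:|\oph(x)|\le\varepsilon\}|\le c\varepsilon$ for all
$\varepsilon>0$.

Let $N\in\{2,3\}$, $\Omega=B_2$, $A=-\Delta$, $f=0$, $\alpha=-1$, and
$\beta=1$. Put
$$\psi(x)=(1-|x|^2)(4-|x|^2),\qquad\ou=-\operatorname{sign}\psi,\qquad\oy=S\ou.$$
Thus $\ou$ is a bang-bang control that switches on the unit sphere. Given
$F\in C^\infty(\bar\Omega)$ and a polynomial $q\ge0$, define
\begin{equation}\label{Data}
 \oph=q\psi,\qquad L(x,y)=\tfrac12F(x)\big(y-\oy(x)\big)^2-\Delta\oph(x)\,y.
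\end{equation}
Then \textbf{(A1)}--\textbf{(A3)} hold, and $\ou$ is a KKT point with
adjoint state $\oph$. The functional $\mJ(\cdot,e)$ is quadratic, and
$\mJ''_u(u,e)v^2=Q(z_v)=\int_\Omega Fz_v^2\,dx$ for all $(u,e)$.

\begin{Theorem}\label{ThmEx1}
One can choose $F$ and $q$ in \eqref{Data} so that the following hold.
\begin{itemize}
\item[\rm(i)] The control $\ou$ is the only KKT point of \eqref{P}, hence
its unique solution. It satisfies {\rm\textbf{(A4)}}, \eqref{SSC}, and
\eqref{Leg}.
\item[\rm(ii)] Let $e=(t\Delta\psi,0)$ with $t>0$ small enough. For every
KKT point $u$ of \eqref{Pe} and every $\tau>0$, there is
$v\in C^\tau_{u,e}$ with
$$\mJ''_u(u,e)v^2<0\qquad\mbox{and}\qquad\mJ'_u(u,e)v\le\tau\|z_v\|_1.$$
\item[\rm(iii)] There are KKT pairs $(u_n,e_n)\to(\ou,0)$ in
$L^\infty(\Omega)\times E$ such that $u_n$ is not a local solution of
\eqref{Pe} for $e=e_n$.
\item[\rm(iv)] There are $e_n\to0$ in $E$ for which \eqref{Pe} has two
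distinct global solutions. Both tend to $\ou$ in $L^2(\Omega)$.
\end{itemize}
\end{Theorem}

The last inequality in (ii) places $v$ in the smaller cone of \cite{CM}.
The controls $u_n$ that we construct for (iii) are not bang-bang.

\begin{Theorem}\label{ThmEx2}
Let $q=1$, so that $\Sigma=\emptyset$ and {\rm\textbf{(A4)}} holds. One
can choose $F$ so that the second-order condition is $L^2$-stable at $\ou$,
but not $L^p$-stable for any $p\in(N/2,2)$. For each such $p$, there are
KKT pairs with $\|u_n-\ou\|_\infty+\|e_n\|_p\to0$ such that $u_n$ is not a
local solution of \eqref{Pe} for $e=e_n$.
\end{Theorem}

The weights $F$ come from Harnack's inequality. Up to a controlled error,
it holds near the origin for the states of critical directions, whereas a
harmonic function that changes sign violates it.

\begin{Lemma}\label{LemWeight}
Let $z_0\in L^2(\Omega)$ vanish outside $B_1$. Suppose that $z_0$ is
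harmonic and not identically zero in $B_{1/2}$, and that $z_0(0)=0$. Then
there is $F$ with
$F-1\in C_c^\infty\big(B_{1/4}\cup(B_2\setminus\bar B_1)\big)$ such that
$Q(z_0)<0$ and
\begin{equation}\label{Copos}
 Q(z_v)\ge\|z_v\|_2^2\quad\mbox{for all }v\in L^2(\Omega)\mbox{ with }
 \psi v\ge0\mbox{ and }v=0\mbox{ on }B_{1/3}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\mathcal N(|x|)$ be the fundamental solution of $-\Delta$. The Green
function of $B_1$ is
$$H(x,\xi)=\mathcal N(|x-\xi|)-\mathcal N\Big(\sqrt{|x-\xi|^2+(1-|x|^2)(1-|\xi|^2)}\Big).$$
We use this formula also for $x\in B_{1/3}$ and $\xi\in B_2$. There the
radicand is at least $(1-|x||\xi|)^2\ge1/9$, so the second term is smooth
and harmonic in each variable. Since $\mathcal N$ is decreasing,
$H(x,\xi)$ has the sign of $\psi(\xi)$.

Fix $0\le\zeta\in C_c^\infty(B_2)$ with $\zeta=1$ near $\bar B_1$. For $v$
as in \eqref{Copos}, the function
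$$h(x)=\int_\Omega H(x,\xi)\zeta(\xi)v(\xi)\,d\xi$$
is nonnegative and harmonic in $B_{1/3}$. Since $v=-\Delta z_v$,
integration by parts gives
$$h(x)=z_v(x)-\int_\Omega z_v\big(2\nabla\zeta\cdot\nabla_\xi H(x,\cdot)+H(x,\cdot)\Delta\zeta\big)d\xi.$$
The bracket is bounded uniformly in $x\in B_{1/3}$, and it is supported in
$\supp\nabla\zeta$. Hence there is
$0\le\theta\in C_c^\infty(B_2\setminus\bar B_1)$, independent of $v$, such
that $|z_v-h|^2\le\int_\Omega\theta z_v^2\,d\xi$ on $B_{1/3}$. Harnack's
inequality for $h$ now yields a constant $c_1$, independent of $v$, with
$$z_v(x)^2\le c_1\Big(z_v(\tilde x)^2+\int_\Omega\theta z_v^2\,d\xi\Big),\
 \forall x,\tilde x\in B_{1/4}.$$
Integrating against $\omega_5(x)\omega_k(\tilde x)$ with $k\ge5$, we obtain
$$\int_\Omega F_kz_v^2\,dx\ge0,\qquad F_k:=c_1(\omega_k+\theta)-\omega_5.$$
On the other hand, $\theta z_0=0$ and $z_0(0)=0$. Therefore
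$\int_\Omega F_kz_0^2\,dx\to-\int_\Omega\omega_5z_0^2\,dx$, and the limit
is negative because $z_0$ is analytic in $B_{1/2}$. We fix a large $k$ and
take $F=1+\lambda F_k$ with $\lambda>0$ large.
\end{proof}

\begin{Lemma}\label{LemSaddle}
For the data \eqref{Data}, let $p$, $K$, and $(u_n,e_n)$ be as in
Lemma~\ref{LemFlat}. If $Q(z)<0$ for some $z\in X_K$, then $u_n$ is not a
local solution of \eqref{Pe} for $e=e_n$, even in the sense of
$L^\infty(\Omega)$.
\end{Lemma}
\begin{proof}
By \eqref{XK}, there is a bounded $v\in L^2_{U_n}$ with $Q(z_v)<0$. On
$U_n\cap\Omega$, the adjoint state vanishes and $|u_n|\le1-1/n$. For small
$s>0$ we therefore have $u_n+sv\in\Uad$ and
$\mJ(u_n+sv,e_n)-\mJ(u_n,e_n)=\frac12s^2Q(z_v)<0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{ThmEx1}]
Fix $a\in\R^N$ with $|a|=1/2$. With $H$ as above, put
$$z_0=\big(H(a,\cdot)-H(-a,\cdot)\big)\one_{B_1},\qquad
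 q(x)=\gamma|x-a|^2|x+a|^2.$$
The function $z_0$ is odd, and it is harmonic and unbounded in $B_{1/2}$.
Let $F$ be given by Lemma~\ref{LemWeight}, and put
$\Lambda=\|F\|_\infty+1$. The constant $\gamma>0$ is chosen below.

(i) We have $Z=\Gamma\cup\partial B_1\cup\{\pm a\}$ and
$\Sigma=\{\pm a\}$. Since $F=1$ near $Z$, condition \eqref{Leg} holds.
Since $\oph>0$ on $\bar B_{1/3}$, inequality \eqref{Copos} gives
\eqref{SSC} with $\delta=1$ and small $\tau$. The zeros on the spheres are
simple, and those at $\pm a$ are nondegenerate minima. So
$|\{|\oph|\le\varepsilon\}|=O(\varepsilon+\varepsilon^{N/2})$ as
$\varepsilon\to0$, and \textbf{(A4)} holds with $c=c_0/\gamma$, where $c_0$
does not depend on $\gamma$.

Let $u\in\Uad$ and $v=u-\ou$. As in \cite[Proposition~2.7]{CWW}, we take
$\varepsilon=\|v\|_1/(4c)$ and get
$$(\oph,v)=\int_\Omega|\oph||v|\,dx\ge\varepsilon\big(\|v\|_1-2c\varepsilon\big)
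 =\frac\gamma{8c_0}\|v\|_1^2.$$
The operator $S$ is self-adjoint. It is bounded from $L^2$ to $L^\infty$,
hence from $L^1$ to $L^2$. Thus $\|S(Fz_v)\|_\infty\le c_2\|v\|_1$, with
$c_2$ independent of $\gamma$. For $e=(d,0)$ we have
$$\varphi_{u,e}=\oph+Sd+S(Fz_{u-\ou}).$$
If $(u,e)$ is a KKT pair, then $(\varphi_{u,e},u-\ou)\le0$, and therefore
\begin{equation}\label{Calm}
 \Big(\frac\gamma{8c_0}-c_2\Big)\|u-\ou\|_1\le\|Sd\|_\infty.
\end{equation}
We fix $\gamma>8c_0c_2$ so large that \eqref{Calm} implies
\begin{equation}\label{Small}
 \|S(Fz_{u-\ou})\|_\infty\le\tfrac14\|Sd\|_\infty,\qquad
 \Lambda\|z_{u-\ou}\|_2\le\tfrac12\|d\|_2.
\end{equation}
For $d=0$, \eqref{Calm} shows that $\ou$ is the only KKT point. Global
solutions exist for every $e$, since $\Uad$ is weakly compact in
$L^2(\Omega)$ and $S$ is compact. This proves (i).

(ii) For $x\in\Omega$, define $g_x\in L^2(\Omega)$ by
$\langle g_x,w\rangle=w(x)$ for $w\in V$. Since
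$V\subset C^{1/2}(\bar\Omega)$, the map $x\mapsto g_x$ is continuous.
Moreover, $z_v=\int_\Omega v(x)g_x\,dx$. If $w\in V$ vanishes on
$Z\cap\Omega$, then Green's formula on $B_1$ gives
$\langle z_0,w\rangle=w(a)-w(-a)=0$. Hence $z_0$ lies in the closed span of
$\{g_x:x\in Z\cap\Omega\}$. As $Q(z_0)<0$, there are
$x_1,\dots,x_m\in Z\cap\Omega$, nonzero numbers $b_j$, and $r>0$ such that
$B_r(x_j)\subset\Omega$ and
\begin{equation}\label{Neg}
 Q\Big(\sum_{j=1}^mb_jg_{\xi_j}\Big)<0\quad\mbox{whenever }\xi_j\in B_r(x_j),\ j=1,\dots,m.
\end{equation}

Let $u$ be any KKT point for $e=(t\Delta\psi,0)$, with adjoint state
$\varphi$. Here $Sd=-t\psi$ and $\|\psi\|_\infty=4$, so \eqref{Small} gives
$\|\varphi-\oph+t\psi\|_\infty\le t$. Since $\psi(\pm a)=45/16>1$, we
obtain
$$\varphi(\pm a)<0,\qquad\|\varphi-\oph\|_\infty\le5t.$$
Now $\oph$ is positive in a punctured neighborhood of $\pm a$ and changes
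sign across $\partial B_1$. Hence there is $t_0>0$, independent of $u$,
such that $\varphi$ takes both signs in each ball $B_r(x_j)$ if $0<t<t_0$.

Let $P$ and $M$ be the essential supports in $\Omega$ of $1-u$ and $1+u$.
They are relatively closed and cover $\Omega$. By the KKT conditions,
$\varphi\ge0$ on $P$ and $\varphi\le0$ on $M$. Each ball $B_r(x_j)$ thus
meets both sets. Being connected, it contains a point $\xi_j\in P\cap M$,
and $\varphi(\xi_j)=0$. The sets
$$O_{j,n}=\begin{cases}
 B_{1/n}(\xi_j)\cap\{u<1\},&\mbox{if }b_j>0,\\
 B_{1/n}(\xi_j)\cap\{u>-1\},&\mbox{if }b_j<0
\end{cases}$$
have positive measure. The directions
$v_n=\sum_jb_j|O_{j,n}|^{-1}\one_{O_{j,n}}$ belong to $T(u)$. Given
$\tau>0$, they belong to $C^\tau_{u,e}$ for large $n$. Moreover,
$(\varphi,v_n)\to0$ and $z_{v_n}\to\sum_jb_jg_{\xi_j}$ in $L^2(\Omega)$. By
\eqref{Neg}, this limit is nonzero, and $v=v_n$ has the required properties
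for large $n$.

(iii) The finite set $K=\{x_1,\dots,x_m\}$ satisfies $\capa_2(K)=0$, and
$\sum_jb_jg_{x_j}\in X_K$. In view of \eqref{Neg}, Lemma~\ref{LemSaddle}
applies with $p=2$.

(iv) Replacing $(e_J,e_y)$ by $(e_J+Fz_{e_y},0)$ changes $\mJ(\cdot,e)$
only by a constant. So the parameters in (iii) can be taken in the form
$(d,0)$. We now use a fixed point argument based on Minty's parametrization
of monotone graphs.

Suppose that, for some $R>0$ and all $\|d\|_2\le R$, problem \eqref{Pe}
with $e=(d,0)$ has a unique global solution $u(d)$. If $d_n\to d$ in this
ball, every weak cluster point of $u(d_n)$ is a global solution for $d$.
Hence the map $d\mapsto z_{u(d)}$ is continuous into $L^2(\Omega)$, and its
range is relatively compact. By (iii), there is a KKT pair
$(u_*,(d_*,0))$ with $\|d_*\|_2\le R/3$ such that $u_*$ is not a local
solution. By \eqref{Small},
$$\|d_*+\Lambda z_{u(d)-u_*}\|_2\le\frac R3+\frac R2+\frac R6=R
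 \quad\mbox{for }\|d\|_2\le R.$$
Schauder's theorem thus gives $d$ with $d=d_*+\Lambda z_h$, where
$h=u(d)-u_*$. Adding the variational inequalities of $u(d)$ and $u_*$, we
find
$$0\ge Q(z_h)+(d-d_*,z_h)=Q(z_h)+\Lambda\|z_h\|_2^2\ge\|z_h\|_2^2.$$
Hence $h=0$ and $d=d_*$, so that $u_*$ is a global solution. This is a
contradiction. The convergence to $\ou$ follows from \eqref{Calm} and the
boundedness of $\Uad$ in $L^\infty(\Omega)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{ThmEx2}]
Apply Lemma~\ref{LemWeight} to $z_0(x)=x_1\one_{B_1}(x)$, where $x_1$ now
denotes the first coordinate. As before, \eqref{SSC} and \eqref{Leg} hold.
Since $\Sigma=\emptyset$, Theorem~\ref{ThmGeo} gives $L^2$-stability. If
$w\in V$ vanishes near $\partial B_1$, then
$\langle z_0,w\rangle=-\int_{B_1}x_1\Delta w\,dx=0$. Hence
$z_0\in X_{\partial B_1}\subset X_Z$. Let $N/2<p<2$. Since $Q(z_0)<0$,
Lemma~\ref{LemDense} provides $K\in\mathcal K_p$ and $z\in X_K$ with
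$Q(z)<0$. Lemma~\ref{LemSaddle} gives the required KKT pairs. They violate
\eqref{SSCe}, since this condition implies local optimality.
\end{proof}

\begin{Remark}
Theorem~\ref{ThmEx1} shows that hypothesis (a) of Theorem~\ref{ThmGeo}
cannot be omitted. Neither can (b). Take $F$ and $z_0$ from the last proof,
and $q=(1-|x|^2)^2$. Then \eqref{SSC}, (a), and (c) hold, while
$\Sigma=\partial B_1$ and $z_0\in X_\Sigma$. Lemma~\ref{LemSaddle} applies
with $K=\Sigma$ and $p=2$.
\end{Remark}

\begin{Remark}
Instability also occurs for tracking functionals, with a nonlinear state
equation. Keep $\ou,\oy,\oph,F,S,z_0$ from the proof of
Theorem~\ref{ThmEx1}, and let $b=(1-F)/\oph\in C_c^\infty(\Omega)$. For
$\varepsilon>0$ and $k=\|b\|_\infty^2/(12\varepsilon)$, put $s=y-\oy(x)$
and
$$f(x,y)=\varepsilon s+\tfrac12b(x)s^2+ks^3,\qquad
 L(x,y)=\tfrac12\big(y-y_d(x)\big)^2,$$
where $y_d=\oy+\Delta\oph-\varepsilon\oph$. Then $f_y\ge0$. The state, the
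adjoint state, and the weight $F$ at $\ou$ are unchanged, while $z_v$ is
replaced by $(I+\varepsilon S)^{-1}z_v$. For small $\varepsilon$, condition
\eqref{SSC} therefore holds with $\delta=1/2$, and
$Q\big((I+\varepsilon S)^{-1}z_0\big)<0$. Every $w\in(\hC^\tau)^+$ vanishes
on $Z$, so $z_0\in\overline{S\hC^\tau}$ for all $\tau>0$. Hence
\eqref{SSSC} fails for the new problem, and so does $L^2$-stability.
\end{Remark}

\subsection*{Conclusion}

The hypotheses that give H\"older stability in \cite{QW} imply neither the
second-order condition at perturbed solutions, nor the local optimality of
perturbed KKT points, nor the uniqueness of perturbed solutions. Under
\textbf{(A1)}--\textbf{(A3)}, the second-order condition is $L^2$-stable
exactly when \eqref{Leg} and \eqref{SSSC} hold. For $N/2<p<2$, it is
$L^p$-stable exactly when \eqref{Subspace} holds. The characterizations
rely on $W^{2,p}$ regularity, and we leave open their analogues for
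Lipschitz domains and merely continuous coefficients.

\end{document}
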